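\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{An Elementary Proof of the Minimax Lower Bound\\
for Optimal Transport Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimal transport regression, a covariate distribution is moved first by
an unknown monotone map and then by a random one. Ghodrati and Panaretos gave
a minimax lower bound of $N^{-1/3}$ for recovering the unknown map from $N$
pairs, using metric entropy, the Yang--Barron bound and Fano's inequality. We
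obtain their inequality from two constant maps and a union bound, for every
covariate law. We also obtain the cube-root rate in their Gaussian submodel,
with an explicit constant, from Bayes' formula and Jensen's inequality.
Neither argument involves a packing, a divergence or a testing lemma.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Probability distributions do not form a linear space, so regressing one on
another calls for a choice of geometry. Within the Wasserstein geometry, one
can fit a linear model between tangent spaces \cite{CLM}, or let a monotone
map act directly on the covariate \cite{GP22}. In the second model,
Fr\'echet least squares converges at rate $N^{-1/3}$ when the covariates are
absolutely continuous and the noise is bounded \cite[Theorem 3.8]{GP22}.
Ghodrati and Panaretos \cite{GP23} complemented this with a minimax lower
bound. This note gives a short, self-contained proof of that lower bound.

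We begin with the model. Let $\Omega$ be a compact interval, translated so
that $\Omega=[0,L]$ with $L>0$. One observes $N$ pairs of distributions
$(\mu_i,\nu_i)\in\mathcal W_2(\Omega)\times\mathcal W_2(\mathbb R)$ related by
\begin{equation}\label{model}
 \nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N,
\end{equation}
where $\#$ denotes push-forward, $T_0$ is unknown and the $T_{\epsilon_i}$ are
random noise maps. Put $Q(A)=\E\,\mu_1(A)$, and write $\norm{\cdot}$ for the
norm of $L^2(Q)$. The parameter set $\T$ consists of the non-decreasing maps
$\Omega\to\Omega$ having a finite derivative $Q$-almost everywhere. With $P$
standing for the law of the covariates and the noise, the assertion of
\cite[Theorem 3.1]{GP23} is
\begin{equation}\label{bound}
 R_{N,P}:=\inf_{\hat T_N}\sup_{T_0\in\T}\E\norm{\hat T_N-T_0}^2\ \ge\ N^{-1/3},
\end{equation}
the infimum running over all $\T$-valued estimators.

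Such a bound is proved by exhibiting a difficult $P$; it cannot hold for all
$P$ (see the Appendix). The choice made in \cite{GP23} is the
\emph{Gaussian submodel}
\begin{equation}\label{gauss}
 \mu_i=\delta_{X_i},\quad X_i\sim Q,\qquad
 T_{\epsilon_i}(x)=x+\sigma Z_i,\quad Z_i\sim N(0,1),
\end{equation}
with $Q$ of bounded density. The argument given there concerns the
\emph{unsquared} norm and yields the order $N^{-1/3}$ up to a constant. The
theorem can therefore be read in two ways: as inequality \eqref{bound} itself,
or as the cube-root rate for the norm in \eqref{gauss}. We prove both.

Submodel \eqref{gauss} is isotonic regression, for which shorter routes than
that of \cite{GP23} are known. Bellec and Tsybakov \cite[Corollary 5]{BT}
combine staircase functions with the Varshamov--Gilbert bound and a
multiple-testing inequality. The simplest proofs we know use Assouad's
hypercube method \cite{Assouad,Tsybakov}; see \cite{HWCS} for random designs,
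and \cite[Section 5]{KKM} for Bernoulli responses. Our Gaussian argument keeps
the hypercube, and its staircases are those of \cite{KKM} up to rescaling. It
saves work by evaluating the Bayes risk one coordinate at a time, as is
classical for Gaussian sequences \cite{DLM}.

Our proof of \eqref{bound} needs no hypercube. It is a two-point argument in
the manner of Le Cam, and rests on the fact that a mean can be carried by rare
large values. That idea goes back to Bahadur and Savage \cite{BS}; the closest
version is the scaled Bernoulli bound for mean estimation in
\cite[Theorem 3.1]{DLLO}. What we add is a single random monotone map that
produces such variables at all scales, so that one noise law serves for every
sample size.

\section{Regularity Conditions}

We work under the three conditions of \cite{GP23}, in the following form.

\begin{assumption}\label{A1}
The covariates $\mu_i$ are i.i.d.\ random elements of $\mathcal W_2(\Omega)$.
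\end{assumption}

\begin{assumption}\label{A2}
The noise maps $T_{\epsilon_i}:\Omega\to\mathbb R$ are non-decreasing, i.i.d.\
and independent of the covariates, and $\E\,T_{\epsilon_i}(x)=x$ for all
$x\in\Omega$.
\end{assumption}

\begin{assumption}\label{A3}
The unknown map $T_0$ is non-random and belongs to $\T$.
\end{assumption}

In \cite{GP23} the mean condition is needed only almost everywhere, so any
noise admissible here is admissible there. As in that paper, the noise need
not be bounded or have a second moment, and the distributions are observed in
full.

\section{Minimax Rate}

The two parts of the theorem correspond to the two readings above. Their
proofs are independent, and apply to every estimator with values in $L^2(Q)$.

\begin{theorem}\label{main}
Consider Model \eqref{model} under Assumptions \ref{A1}--\ref{A3}.
\begin{enumerate}
\item[(a)] There is a noise law, depending only on $L$, such that for every
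covariate law and every $N>(2/L)^6$,
\[
 R_{N,P}\ge N^{-1/3}.
\]
\item[(b)] In the Gaussian submodel \eqref{gauss}, for every atomless $Q$,
every $\sigma>0$ and every $N\ge1$,
\[
 \inf_{\hat T_N}\sup_{T_0\in\T}\E\norm{\hat T_N-T_0}\ \ge\
 \frac17\min\bigg\{L,\Big(\frac{L\sigma^2}{N}\Big)^{1/3}\bigg\}.
\]
\end{enumerate}
\end{theorem}

A restriction on $N$ in (a) is unavoidable. The constant estimator $L/2$ gives
$R_{N,P}\le L^2/4$, so \eqref{bound} is false for every $P$ when $N<(2/L)^6$.
Squaring (b) and applying Jensen's inequality gives the familiar isotonic
order for the squared risk.

\begin{corollary}
In the setting of (b),
$R_{N,P}\ge\frac1{49}\min\{L^2,(L\sigma^2/N)^{2/3}\}$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We choose noise that nearly always sends small values to zero. Let $N_0$ be the
least integer exceeding $(2/L)^6$ and put $a=LN_0^{1/6}$, so that $a>2$ and
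$a\ge L$. Fix $b>a$ so large that $\frac{a^2}{4}\{1-(a/b)^6\}\ge1$. Let $U$
have distribution function $(u/b)^6$ on $(0,b)$, with density $f$, and set
\[
 T_\epsilon(x)=\frac{\mathbf 1\{U\le x\}}{f(U)}.
\]
Each realisation is bounded and non-decreasing, and
$\E\,T_\epsilon(x)=\int_0^x f(u)/f(u)\,du=x$ on $\Omega$. Thus the noise is
admissible.

Given $N\ge N_0$, put $h=aN^{-1/6}\le L$. Generate two samples from the same
covariates and the same $U_1,\dots,U_N$, one with $T_0\equiv0$ and the other
with $T_0\equiv h$. Outside an event of probability at most
$N(h/b)^6=(a/b)^6$, every $U_i$ exceeds $h$, and both samples equal
$\{(\mu_i,\delta_0)\}_{i=1}^N$. An estimator then returns the same function
$g$ for both, and $g^2+(g-h)^2\ge h^2/2$ pointwise. The larger of its two
risks is therefore at least
\[
 \frac{h^2}{4}\big\{1-(a/b)^6\big\}\ \ge\ N^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
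The data amount to the pairs $(X_i,Y_i)$ with $Y_i=T_0(X_i)+\sigma Z_i$. Put
\[
 k=\big\lceil(NL^2/\sigma^2)^{1/3}\big\rceil,\qquad h=L/k,
\]
and cut $\Omega$ into consecutive intervals $I_1,\dots,I_k$ of $Q$-mass $1/k$.
Draw independent $\theta_j$, uniform on the two points $\{(j-1)h,\,jh\}$, and
let $T_0=\theta_j$ on $I_j$. Every such staircase lies in $\T$, so it suffices
to bound the risk averaged over this draw. With
$\hat\theta_j=k\int_{I_j}\hat T_N\,dQ$,
\[
 \norm{\hat T_N-T_0}\ \ge\ \int|\hat T_N-T_0|\,dQ\ \ge\
 \frac1k\sum_{j=1}^k|\hat\theta_j-\theta_j|.
\]

Condition on $X=(X_1,\dots,X_N)$. Let $n_j$ count the $X_i$ in $I_j$, and let
$\bar Y_j$ be the mean of their responses. Prior and likelihood both factor
over the intervals, so the two possible values $\theta$ of $\theta_j$ have
posterior weights proportional to
$\exp\{-n_j(\bar Y_j-\theta)^2/(2\sigma^2)\}$. The guess with least expected
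absolute error is the heavier value, that is, the one nearer to $\bar Y_j$. It
is wrong, by $h$, when $\bar Y_j-\theta_j\sim N(0,\sigma^2/n_j)$ goes beyond
$h/2$ in the direction of the other value. This has probability
$\Phi(-h\sqrt{n_j}/(2\sigma))$, where $\Phi$ is the standard normal
distribution function. (If $n_j=0$, either value is optimal and is wrong with
probability $\Phi(0)=1/2$.)

For $c>0$ the function $t\mapsto\Phi(-c\sqrt t)$ is convex, its derivative
$-ce^{-c^2t/2}/\sqrt{8\pi t}$ being increasing. Since $\sum_jn_j=N$ and
$h\sqrt{N/k}\le\sigma$, it follows that
\[
 \E\big(\norm{\hat T_N-T_0}\,\big|\,X\big)
 \ \ge\ \frac hk\sum_{j=1}^k\Phi\Big(-\frac{h\sqrt{n_j}}{2\sigma}\Big)
 \ \ge\ h\,\Phi\Big(-\frac{h\sqrt{N/k}}{2\sigma}\Big)
 \ \ge\ h\,\Phi(-\tfrac12).
\]
Finally, $\Phi(-\frac12)>\frac27$ and
$h\ge\frac12\min\{L,(L\sigma^2/N)^{1/3}\}$.
\end{proof}

For comparison, the proof in \cite{GP23} draws on upper and lower entropy
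bounds for monotone functions, a Kullback--Leibler calculation, the
Yang--Barron bound and Fano's inequality. The usual hypercube proof draws on
Assouad's lemma, a comparison of total variation with a divergence, and the
evaluation of that divergence for product measures. None of these is used
above.

We have not addressed the upper bound for Fr\'echet least squares. Part (a)
does show that Assumptions \ref{A1}--\ref{A3} alone cannot give any estimator
a squared risk of order $N^{-2/3}$ uniformly over $\T$. An upper bound of that
kind needs a further condition on the noise.

\section{Appendix: Noise with Finite Variance}

This section plays no part in the proofs above. It explains why the theorem
has two parts: inequality \eqref{bound} fails for large $N$ whenever the noise
has bounded variance. Heavy tails in (a) are thus forced by the statement, and
the norm in (b) cannot be replaced by its square.

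\begin{lemma}
Under Assumptions \ref{A1}--\ref{A3}, suppose that
$V=\sup_{x\in\Omega}\E\,T_\epsilon(x)^2<\infty$. Then
$R_{N,P}\le4(L^2/k+2kV/N)$ for every integer $k\ge1$. In particular,
$R_{N,P}=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Partition $\Omega$ into the quantiles of $Q$ at levels $1/k,\dots,(k-1)/k$,
taken as singletons, and the remaining intervals, each of mass at most $1/k$.
Discard the null cells; fewer than $2k$ cells remain. The map
$S_i=T_{\epsilon_i}\circ T_0$ is non-decreasing, so the quantile functions
satisfy $F_{\nu_i}^{-1}=S_i\circ F_{\mu_i}^{-1}$ almost everywhere. Hence, for
each cell $I$,
\[
 W_{i,I}:=\int_I S_i\,d\mu_i
 =\int_0^1\mathbf 1\{F_{\mu_i}^{-1}(v)\in I\}\,F_{\nu_i}^{-1}(v)\,dv
\]
is observable. It has mean $\int_IT_0\,dQ$, and
$\E W_{i,I}^2\le\E\int_IS_i^2\,d\mu_i\le VQ(I)$.

Let $g$ equal $\sum_iW_{i,I}/(NQ(I))$ on $I$. Each cell contributes at most
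$V/N$ to the integrated variance of $g$. The bias vanishes on the singletons.
On any other cell it is at most the oscillation of $T_0$ there, and these
oscillations sum to at most $L$. Therefore
\[
 \E\norm{g-T_0}^2\le L^2/k+2kV/N.
\]
To get a $\T$-valued estimator, fix a dense sequence in $\T$ and take its first
member within $\operatorname{dist}(g,\T)+\eta$ of $g$. Its error is at most
$2\norm{g-T_0}+\eta$. Letting $\eta\downarrow0$ proves the bound, and
$k=\lceil\sqrt N\rceil$ gives the last claim.
\end{proof}

\end{document}
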